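# Locating a moving facility without foresight: sharp minimax bounds in $L^p$, $1<p\le 2$

Claude

*Autonomous unpublished manuscript*

**Abstract** Puerto and Rodríguez-Chía observed that a facility located optimally at each instant need not follow an optimal trajectory. We determine how much is lost by *any* method that does not know the future demand, when the objective is the largest $L^p$ distance to $n$ demand trajectories and $p\in(1,2]$. If the demand is disclosed in $N$ periods and $n$ is unrestricted, we find the best possible ratio to the optimum exactly, together with an algorithm attaining it. For $p=2$ the ratio is $c^{-1/2}$, where $c>0$ is the parameter for which $\beta\mapsto\beta^2+c$ takes $0$ to $1$ in $N$ steps. It equals $2-(4\pi^2+o(1))/N^2$. In continuous time, if an upper bound on the optimal value is announced in advance, the best guarantee relative to that bound is $2-\Theta(1/\ln^2 n)$. The lower bounds hold for infinitely differentiable scalar trajectories.

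**Keywords** Location · Center problem · Moving facility · Competitive analysis

## 1 Introduction

A dynamic location problem asks where a service facility should be at each moment in order to serve customers who also move. Early models of this kind are due to Abdel-Malek (1985) and Drezner and Wesolowsky (1991). Puerto and Rodríguez-Chía (2006) represent the facility and the customers by functions in $L^p$, and minimize a general increasing function of the distances between them. They propose a Weiszfeld type algorithm for $p\in(1,2]$.

Each iteration of that algorithm uses the demand over the entire planning horizon. The obvious alternative, solving a static problem at every instant, needs no knowledge of the future. However, it is not optimal: in their Example 4.2 it loses about 4%. The example concerns one method, and leaves open whether another, perhaps using all the past demand and part of the future, could do nearly as well as their algorithm. We answer this question for the minimax objective, which is a uniform limit of objectives in their class.

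The closest quantitative results that we know concern particular pointwise methods. Gravin and Jia (2025) find the worst ratio, over all dimensions, of the coordinatewise median for the sum of $l_p$ distances. This median is the pointwise solution for scalar step functions. Hastings (2026) studies it for other norms of the distance vector. Barak and Talgam-Cohen (2026) show that its ratio for the Euclidean minimax objective tends to $1+\sqrt2$ with the dimension.

For the minimax objective the centroid has ratio at most $2-2/n$. This bound is familiar from work on mobile centers (Bereg et al. 2006; Durocher and Kirkpatrick 2006), where cost is measured at each instant and the obstacle is a speed limit. In streaming versions of the center problem (Zarrabi-Zadeh and Chan 2006), the points arrive successively and the obstacle is storage. In our problem all the customers are present from the start, their coordinates arrive successively, and decisions are irrevocable. We know of no earlier lower bound covering all methods in this model.

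We obtain three results, for every $p\in(1,2]$ and with $q=p/(p-1)$.

1. If the demand is disclosed in $N$ periods, the best ratio valid for all $n$ is given exactly by a scalar recursion (Theorem 4.1). As $N\to\infty$ it equals
$$2-\frac{\pi^2(3^p-1)^2+o(1)}{4pq\,N^2}.$$
2. If the optimal value is known to be at most $1$, the least cost that can be guaranteed for $n$ customers is $2-\Theta(\min\{N,\ln n\}^{-2})$. This includes continuous time, $N=\infty$ (Theorem 4.2). Under this assumption the margin $2/n$ of the centroid can therefore be raised to order $1/\ln^2n$, and no further.
3. For suitable smooth, convex, increasing objectives and smooth demands, every method without foresight loses a factor arbitrarily close to $2$ (Corollary 4.1).

These results also apply to the generalized regression problem that motivates the model of Puerto and Rodríguez-Chía. If $n$ curves are recorded simultaneously and a summary curve must be issued while recording continues, they give the unavoidable increase in the largest fitting error.

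Section 2 formulates the model and proves three lemmas. Section 3 presents two algorithms. Section 4 gives the matching lower bounds and two examples, and Section 5 discusses extensions. A moment inequality is proved in the Appendix.

## 2 Model formulation and preliminary results

Fix $1<p\le2$, $q=p/(p-1)$, $m\ge1$ and $I=[0,1]$. Let $X_p=L^p(I,\mathbb R^m)$, with $\|x\|^p=\int_I\sum_{k=1}^m|x_k(t)|^p\,dt$. For $E\subset I$ with indicator $\chi_E$, put $\|x\|_E=\|x\chi_E\|$. Pointwise operations on vector functions act on each coordinate, and integrals include the sum over coordinates. We write $\langle u,x\rangle=\int ux$.

Given demand functions $a=(a_1,\dots,a_n)\in X_p^n$, $n\ge2$, we consider the problem
$$r(a)=\min_{x\in X_p}f_a(x),\qquad f_a(x)=\max_{1\le i\le n}\|x-a_i\|. \tag{1}$$
The minimum is attained because $X_p$ is reflexive.

**Definition 2.1** *A map $\Phi:X_p^n\to X_p$ is an $N$-period rule if, for each $t\in\{1/N,2/N,\dots,1\}$, the restriction of $\Phi(a)$ to $[0,t]$ depends only on the restriction of $a$ to $[0,t]$. It is a causal rule, or an $\infty$-period rule, if this holds for every $t\in I$.*

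Thus an $N$-period rule sees the whole of the current period before deciding on it. No limit is placed on its memory, computation or speed. Taking infima over $N$-period rules, define
$$\rho(n,N)=\inf_\Phi\,\inf\{R: f_a(\Phi(a))\le R\,r(a)\text{ for all }a\},\qquad 
\sigma(n,N)=\inf_\Phi\sup_{r(a)\le1}f_a(\Phi(a)).$$
The first quantity is the optimal competitive ratio. The second is its analogue when an upper bound on $r(a)$, normalized to $1$, is announced. Both are nondecreasing in $n$, since demand functions may be repeated. The centroid gives
$$\sigma(n,N)\le\rho(n,N)\le 2-2/n. \tag{2}$$

Let $\Delta$ be the set of probability vectors in $\mathbb R^n$, with vertices $\delta_1,\dots,\delta_n$. For $w\in\Delta$ put
$$V_E(w)=\min_{x\in X_p}\sum_jw_j\|x-a_j\|_E^p. \tag{3}$$
One function $M(w)$ attains this minimum for every $E$. It is found by minimizing a strictly convex function at each time and in each coordinate, and it lies between $\min_ja_j$ and $\max_ja_j$. By dominated convergence, $M:\Delta\to X_p$ is continuous. The function $V_E(w)$ is continuous and concave in $w$, is additive in $E$, and satisfies $V_I(w)\le r(a)^p$.

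We shall also use the following consequence of Hölder's inequality, in which the minimum is attained in $[0,1]$:
$$\min_{z\in\mathbb R}\big(A|z|^p+B|1-z|^p\big)=\big(A^{1-q}+B^{1-q}\big)^{1-p},\qquad A,B>0. \tag{4}$$

We now introduce the recursion that determines the optimal ratio. Let $h$ be either of the functions
$$h_1(z)=\tfrac12\big(|1+z|^p+|1-z|^p\big),\qquad h_2(z)=|1+z|^p .$$
On $[0,1]$ both satisfy $h(z)\ge h(0)=1$ and $h(z)>z^p$. For $c>0$ and $\beta\ge0$ define
$$T_c(\beta)=\max_{0\le z\le1}\frac{c-z^p+\beta\big(h(z)-(1-z)^p\big)}{h(z)-z^p}
=\beta+\max_{0\le z\le1}\frac{c-(1-\beta)z^p-\beta(1-z)^p}{h(z)-z^p}. \tag{5}$$
We write $T_c^N$ for the $N$th iterate.

**Lemma 2.1** *There is a unique $c=c_N(h)$ with $T_c^N(0)=1$, and $2^{-p}<c\le1$. Put $\beta_k=T_c^{N-k}(0)$ and $\gamma_k=\beta_{k-1}-\beta_k$. Then $\gamma_1,\dots,\gamma_N$ are positive with sum $1$, and for $1\le k\le N$,*
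$$(1-\beta_{k-1})z^p+\gamma_kh(z)+\beta_k(1-z)^p\ge c\qquad\text{for all }z\in[0,1]. \tag{6}$$
*Equality holds at a point $z_k$, where $z_N=0$ and $z_k>0$ for $k<N$.*

*Proof* The map $T_c(\beta)$ is continuous, nondecreasing in $\beta$ and strictly increasing in $c$. Hence $T_c^N(0)$ is continuous and strictly increasing in $c$. For $c=2^{-p}$ we have $T_c(1/2)=1/2$, so $T_c^N(0)\le1/2$. For $c>2^{-p}$, the choice $z=1/2$ gives $T_c(\beta)>\beta$. For $c\le1$ we have $T_c(0)=c$, attained at $z=0$, because $c-z^p\le c(h(z)-z^p)$. In particular $T_1^N(0)\ge1$. This proves the assertions about $c$ and the $\gamma_k$.

Inequality (6) is a rearrangement of $\beta_{k-1}=T_c(\beta_k)$, with equality at any maximizer in (5). We may take $z_N=0$. For $k<N$ we have $\beta_k\ge c$. The derivative at $z=0$ of the first quotient in (5) is then $p\beta_k+(\beta_k-c)h'(0)>0$, so $z_k>0$. □

The next proof is the usual estimate of the time an orbit spends near an almost fixed point. For $\beta^2+c$ it is the appearance of $\pi$ at the cusp of the Mandelbrot set, observed by Boll and proved by Klebanoff (2001).

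**Lemma 2.2** *Let $H=(3^p-1)/2$ if $h=h_1$, and $H=3^p-1$ if $h=h_2$. As $N\to\infty$,*
$$c_N(h)^{-1/p}=2-\frac{\pi^2H^2+o(1)}{pq\,N^2}.$$

*Proof* Write $c_N(h)=2^{-p}(1+\eta)$ and $\beta=\frac12+\theta$, with $|\theta|\le\frac12$. The step $T_c(\beta)-\beta$ equals
$$d(\theta)=\max_{0\le z\le1}\frac{\eta+\psi(\theta,z)}{2^p(h(z)-z^p)},\qquad 
\psi(\theta,z)=1-2^p\big[(1-\beta)z^p+\beta(1-z)^p\big].$$
At $z=1/2$ the quotient is $\eta/H$. Since the $N$ steps add up to $1$, we get $\eta\le H/N\to0$.

The function $\max_z\psi(\theta,z)$ is continuous. By (4), it is positive for $\theta\ne0$ and equals $2q\theta^2+O(\theta^4)$ near $0$. Moreover $\psi(0,z)<0$ for $z\ne1/2$. So the points $z$ with nonnegative numerator tend to $1/2$ as $(\eta,\theta)\to(0,0)$, and in this limit
$$d(\theta)=(1+o(1))\frac{\eta+2q\theta^2}{H}.$$
During one step, $\eta+2q\theta^2$ changes by at most $2qd(2|\theta|+d)=o(\eta+2q\theta^2)$. Given $\varepsilon>0$, we can therefore fix a small $\delta>0$ such that, for large $N$ and $|\theta|\le\delta$,
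$$d(\theta)\le\frac\delta2,\qquad 1-\varepsilon\le\int_\theta^{\theta+d(\theta)}\frac{H\,ds}{\eta+2qs^2}\le1+\varepsilon .$$

Outside $[-\delta,\delta]$ the steps are bounded below independently of $N$, so only $O(1)$ steps start there. Since $T_c$ is monotone, the steps starting in $[-\delta,\delta]$ cover an interval containing $[-\delta/2,\delta]$. The integral over that interval is $(1+o(1))\pi H/\sqrt{2q\eta}$. As $\varepsilon$ is arbitrary, $N\sim\pi H/\sqrt{2q\eta}$. Substitution in $c_N(h)^{-1/p}=2(1+\eta)^{-1/p}$ gives the result. □

The last lemma of this section explains the three terms of (6).

**Lemma 2.3** *Let $E\subset I$ be an interval, $w\in\Delta$ and $x_1,\dots,x_n\in X_p$. There is $z\in[0,1]$ such that*

(i) $\sum_iw_i\|x_i-b\|_E^p\ge z^p\,V_E(w)$ *for every $b\in X_p$;*

(ii) $\sum_{i,j}w_iw_j\|x_i-a_j\|_E^p\ge h_1(z)\,V_E(w)$;

(iii) $\sum_iw_i\|x_i-a_i\|_E^p\ge(1-z)^p\,V_E(w)$.

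*Proof* Restrict all functions to $E$. The case $V_E(w)=0$ is trivial, so by translating and scaling we may assume $M(w)=0$ and $V_E(w)=1$. Put $u_j=|a_j|^{p-1}\operatorname{sgn}a_j$. The optimality condition in (3) and the normalization give
$$\sum_jw_ju_j=0\ \text{ a.e.},\qquad\sum_jw_j\int|u_j|^q=\sum_jw_j\langle u_j,a_j\rangle=1 .$$
Let $\zeta=\sum_iw_i\langle u_i,x_i\rangle$ and $z=\min\{1,|\zeta|\}$. Assertions (i) and (iii) follow by applying Hölder's inequality to
$$\sum_iw_i\langle u_i,x_i-b\rangle=\zeta,\qquad\sum_iw_i\langle u_i,a_i-x_i\rangle=1-\zeta .$$

For (ii), define $A$ and $B$ by $A\pm B=|1\pm\zeta|^{p-1}\operatorname{sgn}(1\pm\zeta)$. Then
$$\sum_{i,j}w_iw_j\langle Au_j-Bu_i,\,a_j-x_i\rangle=A+B\zeta=h_1(\zeta).$$
Draw $i$ and $j$ independently with law $w$. At almost every time and in each coordinate, $Au_j$ and $-Bu_i$ are independent with mean zero. Applying Lemma A.1 of the Appendix and integrating, we obtain
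$$\sum_{i,j}w_iw_j\int|Au_j-Bu_i|^q\le\tfrac12\big(|A+B|^q+|A-B|^q\big)=h_1(\zeta).$$
By Hölder's inequality, the left side of (ii) is at least $h_1(\zeta)$. Finally $h_1(\zeta)\ge h_1(z)$, since $h_1$ is even and convex. □

## 3 The algorithms

The first algorithm works with $N$ periods. Put $I_k=((k-1)/N,k/N]$ and $J_k=[0,k/N]$, and take $c,\beta_k,\gamma_k$ from Lemma 2.1 with $h=h_1$.

Along with its trajectory $y$, the algorithm builds a probability vector that will certify a lower bound on $r(a)$. In period $k$ it commits a mass $\gamma_k$ of this vector and keeps a mass $\beta_k$ in reserve. Tracking offline values in this way is in the spirit of work function methods (Borodin and El-Yaniv 1998).

Start with $v^0=0$. In period $k$, choose $w^k\in\Delta$ and set
$$y=M(w^k)\ \text{ on }I_k,\qquad v^k=v^{k-1}+\gamma_kw^k. \tag{7}$$
The vector $w^k$ is the lexicographically smallest one for which
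$$c\,\|y-a_i\|_{J_k}^p\le V_{J_k}(v^k+\beta_k\delta_i),\qquad i=1,\dots,n. \tag{8}$$
Note that $v^k$ has total mass $1-\beta_k$, and that (8) involves only the demand on $J_k$.

**Proposition 3.1** *In every period, the vectors $w^k$ satisfying (8) form a nonempty compact set.*

*Proof* Condition (8) is trivial for $k=0$. Suppose that it holds for $k-1$. For a candidate $w^k=w$, let $G_i(w)$ be the left side of (8) minus the right side. The functions $G_i$ are continuous, which gives compactness. We first prove that
$$\sum_iw_iG_i(w)\le0\qquad\text{for all }w\in\Delta. \tag{9}$$
Put $b^i=v^{k-1}+\gamma_kw+\beta_k\delta_i\in\Delta$. Since $\gamma_k+\beta_k=\beta_{k-1}$,
$$b^i=\frac{\gamma_k}{\beta_{k-1}}\sum_jw_j(v^{k-1}+\beta_{k-1}\delta_j)+\frac{\beta_k}{\beta_{k-1}}(v^{k-1}+\beta_{k-1}\delta_i).$$
Concavity and the induction hypothesis give
$$\sum_iw_iV_{J_{k-1}}(b^i)\ge\sum_iw_iV_{J_{k-1}}(v^{k-1}+\beta_{k-1}\delta_i)\ge c\sum_iw_i\|y-a_i\|^p_{J_{k-1}}.$$
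On the current period, apply Lemma 2.3 with $x_i=M(b^i)$, and then (6):
$$\begin{aligned}
\sum_iw_iV_{I_k}(b^i)&=\sum_jv_j^{k-1}\sum_iw_i\|x_i-a_j\|_{I_k}^p+\gamma_k\sum_{i,j}w_iw_j\|x_i-a_j\|_{I_k}^p+\beta_k\sum_iw_i\|x_i-a_i\|_{I_k}^p\\
&\ge\big[(1-\beta_{k-1})z^p+\gamma_kh_1(z)+\beta_k(1-z)^p\big]V_{I_k}(w)\\
&\ge c\sum_iw_i\|y-a_i\|_{I_k}^p .
\end{aligned}$$
Adding the two estimates proves (9).

We finish with the fixed point argument for variational inequalities (Hartman and Stampacchia 1966). By Brouwer's theorem, some $w\in\Delta$ equals the Euclidean projection of $w+G(w)$ onto $\Delta$. For this $w$ and every $w'\in\Delta$,
$$\sum_iw'_iG_i(w)\le\sum_iw_iG_i(w)\le0.$$
Taking $w'=\delta_i$ gives (8). □

**Theorem 3.1** *Algorithm (7)–(8) is an $N$-period rule, and $f_a(y)\le c_N(h_1)^{-1/p}\,r(a)$ for all $n$ and $a$.*

*Proof* The choice in period $k$ depends only on the demand on $J_k$. Since $\beta_N=0$, condition (8) for $k=N$ gives $c\|y-a_i\|^p\le V_I(v^N)\le r(a)^p$. □

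The second algorithm is causal and assumes $r(a)\le1$. It follows $a_1$, and at $O(\ln n)$ moments it shifts a small weight to other customers.

We need two constants depending only on $p$. By (4) and Taylor's formula, there is $C\ge1$ such that, for real $x,u$ and $0<\mu\le1/4$,
$$\big(\tfrac12-\mu\big)|x|^p+\tfrac12|2u-x|^p\ge\Big(\frac{1+(1-2\mu)^{1-q}}2\Big)^{1-p}|u|^p\ge(1-\mu-C\mu^2)|u|^p. \tag{10}$$
There is also $\kappa\in(0,\frac12]$ such that
$$\Gamma(x,u):=\tfrac12|x|^p+\tfrac12|x-2u|^p-|x-u|^p\ge\max\big\{0,\ \kappa\big(|u|^p-\tfrac14|x|^p\big)\big\}. \tag{11}$$
Indeed, $\Gamma$ is nonnegative and homogeneous of degree $p$. By strict convexity it has a positive minimum on the compact set $\{|u|=1,\ |x|^p\le4\}$.

Put $u_j=(a_j-a_1)/2$ and $D_j(s)=\|u_j\|^p_{[0,s]}$. For the analysis only, let $a_1+x$ solve (1), and put $Z(s)=\|x\|_{[0,s]}^p$. Since $r(a)\le1$, each of $\|x\|$, $\|x-2u_j\|$ and $\|u_j\|$ is at most $1$.

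**Lemma 3.1** *If $r(a)\le1$, $0<\mu\le1/4$ and $0\le s\le s'\le1$, then for all $i,j$,*
$$\|u_i-\mu u_j\chi_{(s,1]}\|^p\le1+C\mu^2-\mu B_i(j,s,s'),$$
*where*
$$B_i(j,s,s')=D_j(s)-D_i(s)+\kappa\big(D_j(s')-D_j(s)\big)-\tfrac\kappa4\big(Z(s')-Z(s)\big).$$

*Proof* The function
$$Q=\tfrac{1-\mu}2|x|^p+\tfrac12|2u_i-x|^p+\tfrac\mu2|x-2u_j|^p$$
has integral at most $1$. On $[0,s]$, the inequality $\frac12|x-2u_j|^p\ge|u_j|^p-\frac12|x|^p$ and (10) give
$$|u_i|^p\le Q+C\mu^2|u_i|^p-\mu\big(|u_j|^p-|u_i|^p\big).$$
On $(s,1]$, convexity gives
$$|u_i-\mu u_j|^p\le\tfrac12|2u_i-x|^p+\big(\tfrac12-\mu\big)|x|^p+\mu|x-u_j|^p=Q-\mu\Gamma(x,u_j).$$
Integrate, using the second lower bound of (11) on $(s,s']$ and $\Gamma\ge0$ on $(s',1]$. □

Set $K=\lceil8\kappa^{-1}\ln n\rceil$ and $\mu=\kappa/(32CK)$. For $k=0,\dots,K$, let $s_k$ be the first time at which the continuous function $\max_jD_j$ reaches $k/(2K)$, with $s_k=1$ if it never does. Let $j_k$ be the least index maximizing $D_j(s_k)$. Define
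$$\ell_j^k=k-2KD_j(s_k)\ge0,\qquad W_k=\sum_je^{-(\ell_j^0+\dots+\ell_j^k)},\qquad w_j^k=\frac{e^{-(\ell_j^0+\dots+\ell_j^k)}}{W_k}.$$
These are the exponential weights of online learning (Freund and Schapire 1997), with the lag $\ell^k_j$ as the loss. The rule is
$$\Phi(a)=a_1+\frac\mu K\Big(\sum_{k=1}^Ku_{j_k}\chi_{(s_k,1]}+\sum_{k=0}^{K-1}\sum_jw_j^ku_j\chi_{(s_k,1]}\Big). \tag{12}$$

**Theorem 3.2** *Rule (12) is causal. If $r(a)\le1$, then $f_a(\Phi(a))\le2-\mu^2$.*

*Proof* The quantities $s_k$, $j_k$ and $w^k$ are known at time $s_k$ and are used only afterwards, so the rule is causal.

Fix $i$. If $D_i(1)\le1/2$, then $\|\Phi(a)-a_i\|\le\sqrt2+2\mu\le2-\mu^2$. We may therefore assume $D_i(1)>1/2$. All the levels $k/(2K)$ are then reached, and $\ell^k_{j_k}=0$. By convexity and Lemma 3.1,
$$2^{-p}\|\Phi(a)-a_i\|^p\le1+C\mu^2-\frac{\mu S}{2K}, \tag{13}$$
where
$$S=\sum_{k=1}^KB_i(j_k,s_k,s_k)+\sum_{k=0}^{K-1}\sum_jw_j^kB_i(j,s_k,s_{k+1}).$$
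Put $\Lambda=\sum_{k=1}^K\ell_i^k$. Since $Z(1)\le1$,
$$2KS\ge\Lambda+\sum_{k=0}^{K-1}\Big(\ell_i^k-\sum_jw_j^k\ell_j^k\Big)+\kappa\sum_{k=0}^{K-1}\sum_jw_j^k\big(1+\ell_j^k-\ell_j^{k+1}\big)-\frac{\kappa K}2. \tag{14}$$

We estimate the two sums using $\ell_j^0=0$, $W_0=n$ and $W_k\ge e^{-(\ell_i^0+\dots+\ell_i^k)}$. For $k\ge1$, Jensen's inequality gives
$$\sum_jw_j^k\ell_j^k\le\ln\sum_jw_j^ke^{\ell_j^k}=\ln\frac{W_{k-1}}{W_k}.$$
Hence the first sum in (14) is at least $-\ln n$.

Since $D_j$ is nondecreasing and $\ell_j^k\ge0$,
$$1+\ell_j^k-\ell_j^{k+1}\ge\max\{0,1-\ell_j^{k+1}\}\ge2e^{-\ell_j^{k+1}}-1 .$$
The $w^k$-average of the last expression is $2W_{k+1}/W_k-1\ge1+2\ln(W_{k+1}/W_k)$. Hence the double sum in (14) is at least $K-2\ln n-2\Lambda$.

As $\kappa\le1/2$, we conclude that $2KS\ge\kappa K/2-2\ln n\ge\kappa K/4$. Thus $S\ge\kappa/8$, and the right side of (13) is at most $1-C\mu^2$. Finally, $2(1-C\mu^2)^{1/p}\le2-\mu^2$. □

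## 4 The optimality of the algorithms

The lower bounds come from a group of customers that splits in every period. One subgroup goes on to split again, and the others return to the origin. With foresight, a facility can move part of the way toward the subgroup that continues. A rule learns which subgroup this is one period too late.

For the exact bound the subgroups follow Rademacher functions, which are also the extremal configuration for the Jung constant of $L^p$, $p\le2$ (see Pichugov 1988).

**Proposition 4.1** *Let $N$ be finite, $N\le N'\le\infty$ and $L\ge2$ an integer. Then*
$$\sigma(L^N,N')\ge\frac{1-1/L}{1+L^{-1/q}}\;c_N(h_1)^{-1/p},\qquad\sigma(2^N,N')\ge c_N(h_2)^{-1/p}.$$
*Both bounds remain valid if only $C^\infty$ demand functions are allowed.*

*Proof* We use only the first coordinate, since the other coordinates of the facility can only increase its cost. Let $I_1,\dots,I_N$ be the first $N$ periods of the rule. For a causal rule, take $N$ equal periods.

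*Step 1: the directions.* For each $k$ we choose unit vectors $e_1^k,\dots,e_L^k$ supported in $I_k$ such that
$$\|e_l^k-ze_{l'}^k\|^p=h(z)\quad(l\ne l',\ 0\le z\le1),\qquad\max_l\|y-e_l^k\|_{I_k}\ge\vartheta\quad(y\in X_p). \tag{15}$$
For the second bound take $L=2$, a smooth $e_1^k$, and $e_2^k=-e_1^k$. Then (15) holds with $h=h_2$ and $\vartheta=1$.

For the first bound, identify $L^p(I_k)$ isometrically with $L^p[0,1]$ and take the Rademacher functions $e_1,\dots,e_L$. They satisfy the first condition with $h=h_1$. Their average $\bar e$ satisfies $\int|\bar e|^q\le\int\bar e^2=1/L$, so each $e_l-\bar e$ has $L^q$ norm at most $1+L^{-1/q}$. For every $y$,
$$\frac1L\sum_l\langle e_l-\bar e,\,e_l-y\rangle=1-\frac1L .$$
Hölder's inequality gives the second condition with $\vartheta=(1-1/L)/(1+L^{-1/q})$.

*Step 2: the amplitudes.* Take $c,\beta_k,\gamma_k,z_k$ from Lemma 2.1 for the chosen $h$. Define $\lambda_1,\dots,\lambda_N>0$ by
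$$\lambda_k^p\big(h(z_k)-(1-z_k)^p\big)=\lambda_{k+1}^p\big(h(z_{k+1})-z_{k+1}^p\big)\quad(k<N),\qquad\sum_k\lambda_k^p=\frac1c .$$
Both brackets are positive, the first because $z_k>0$. These equations make the numbers
$$R_s=\sum_{k<s}\lambda_k^p(1-z_k)^p+\lambda_s^ph(z_s)+\sum_{k>s}\lambda_k^pz_k^p,\qquad s=1,\dots,N,$$
equal. By the equality case of (6), their common value is
$$\sum_s\gamma_sR_s=\sum_k\lambda_k^p\big[(1-\beta_{k-1})z_k^p+\gamma_kh(z_k)+\beta_k(1-z_k)^p\big]=1 .$$

*Step 3: the instances.* Index the customers by words $\nu\in\{1,\dots,L\}^N$. For each word $\omega$, define an instance $a^\omega$ by setting, on $I_k$,
$$a_\nu^\omega=\begin{cases}\lambda_ke^k_{\nu_k}&\text{if }\nu_l=\omega_l\text{ for all }l<k,\\0&\text{otherwise.}\end{cases}$$
All demand functions vanish after $I_N$. Let $x=\sum_k\lambda_kz_ke^k_{\omega_k}$. If $\nu$ first differs from $\omega$ in position $s$, then $\|x-a_\nu^\omega\|^p=R_s=1$. Since $z_N=0$, also $\|x-a_\omega^\omega\|^p=R_N=1$. Hence $r(a^\omega)\le1$.

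*Step 4: the choice of $\omega$.* Up to the end of $I_k$, the instance depends only on $\omega_1,\dots,\omega_{k-1}$. The same is then true of $y=\Phi(a^\omega)$, for any given rule $\Phi$. By (15), we can choose $\omega_1,\omega_2,\dots$ successively so that
$$\|y-\lambda_ke^k_{\omega_k}\|_{I_k}\ge\vartheta\lambda_k\qquad\text{for every }k.$$
It follows that $\|y-a_\omega^\omega\|^p\ge\vartheta^p/c$, which proves both bounds.

The second family is already smooth. In the first, replace each $e_l^k$ by a smooth function with compact support in the interior of $I_k$ and within distance $\varepsilon$ of it. The estimates of Steps 3 and 4 change by $O(\varepsilon)$. Rescale all the instances by a common factor so that $r\le1$, and let $\varepsilon\to0$. □

We can now state the main results.

**Theorem 4.1** *For $1<p\le2$, every $m\ge1$ and every finite $N$,*
$$\sup_n\rho(n,N)=\sup_n\sigma(n,N)=c_N(h_1)^{-1/p}.$$
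*Algorithm (7)–(8) attains this ratio. As $N\to\infty$, the ratio equals*
$$2-\frac{\pi^2(3^p-1)^2+o(1)}{4pq\,N^2}.$$

*Proof* Combine (2), Theorem 3.1 and the first bound of Proposition 4.1 with $L\to\infty$. The expansion is Lemma 2.2. □

**Theorem 4.2** *For $1<p\le2$ there are constants $A_p,B_p>0$ such that, for all $m\ge1$, $n\ge2$ and $1\le N\le\infty$,*
$$2-\frac{A_p}{\min\{N,\ln n\}^2}\le\sigma(n,N)\le2-\frac{B_p}{\min\{N,\ln n\}^2}.$$

*Proof* By Lemmas 2.1 and 2.2, for either $h$ the sequence $k^2\big(2-c_k(h)^{-1/p}\big)$, $k\ge1$, lies between two positive constants. The left inequality follows from the second bound of Proposition 4.1, used with $\min\{N,\lfloor\log_2n\rfloor\}$ periods.

For the right inequality, use Theorem 3.1 if $N\le\ln n$. Otherwise use Theorem 3.2, in which $\mu$ is of order $1/\ln n$; a causal rule is an $N$-period rule for every $N$. □

The next corollary places the lower bound within the hypotheses of Puerto and Rodríguez-Chía (2006). As in their paper, $d(x)=(\|x-a_i\|)_{i\le n}$.

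**Corollary 4.1** *Let $1<p\le2$ and $0<\varepsilon<1$. There are $n$ and a convex $C^\infty$ function $g$ with positive partial derivatives such that every causal rule $\Phi$ has a $C^\infty$ instance with*
$$g\big(d(\Phi(a))\big)\ge(2-\varepsilon)\min_xg(d(x))>0 .$$

*Proof* For large $N$ and $n=2^N$, the second family in Proposition 4.1 contains an instance with $r(a)\le1$ and $f_a(\Phi(a))\ge2-\varepsilon/2$. The function $g(d)=\tau^{-1}\ln\sum_ie^{\tau d_i}$ satisfies $\max_id_i<g(d)\le\max_id_i+\tau^{-1}\ln n$. Take $\tau=4\varepsilon^{-1}\ln n$. □

*Example 4.1* For $p=2$ we have $h_1(z)=1+z^2$, and (5) becomes
$$T_c(\beta)=\max_{0\le z\le1}(c-z^2+2\beta z)=\beta^2+c,\qquad0\le\beta\le1 .$$
With two periods the equation is $c^2+c=1$, so the optimal ratio is the square root of the golden ratio. Table 1 gives further values.

**Table 1** Optimal ratios for $p=2$ and unrestricted $n$

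| $N$ | 1 | 2 | 3 | 4 | $N\to\infty$ |
|---|---|---|---|---|---|
| $c_N(h_1)$ | 1 | 0.6180 | 0.4840 | 0.4163 | $\frac14+(\pi^2+o(1))N^{-2}$ |
| Ratio | 1 | 1.272 | 1.437 | 1.550 | $2-(4\pi^2+o(1))N^{-2}$ |

*Example 4.2* The pointwise solution can be far worse than these rules. Let $m=1$ and $a_j=n^{1/p}\chi_{((j-1)/n,\,j/n]}$. The trajectory $0$ shows that $r(a)\le1$. Solving the static center problem at each instant gives $\frac12\sum_ja_j$, whose cost is $n^{1/p}/2$. For the minimax objective, the ratio of the pointwise solution is therefore unbounded.

## 5 Final remarks

The gap between pointwise and dynamic solutions found by Puerto and Rodríguez-Chía cannot, in general, be closed without knowing the future demand. Randomization does not help either. By Jensen's inequality, the mean of a randomized rule is a deterministic rule whose cost is at most the expected cost.

The limiting factor $2$ is the largest possible when the objective is a monotone norm $g$ of the distances. To see this, normalize $g(1,\dots,1)=1$ and let $w$ be a subgradient of $g$ at that point. Then $w\in\Delta$ and $\sum_iw_id_i\le g(d)$. The causal trajectory $y=\sum_iw_ia_i$ satisfies $\|y-x\|\le g(d(x))$, and hence $g(d(y))\le2g(d(x))$, for every $x$.

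Theorem 3.1 extends to the objectives $\max_{w\in\Pi}(\sum_iw_id_i^p)^{1/p}$, where $\Pi\subset\Delta$ is a nonempty compact convex set of uncertain demand weights. One chooses $w^k\in\Pi$, requires the averages of (8) with respect to all vectors of $\Pi$, and projects onto $\Pi$ in the proof of Proposition 3.1.

Two questions are not settled here. First, Theorem 3.2 uses the announced bound on $r(a)$. Without it we have only
$$2-A_p/\ln^2n\le\rho(n,\infty)\le2-2/n,$$
which gives the limit $2$ but not the rate. Second, Lemma 2.3(ii) uses $q\ge2$, so the exact ratio for $p>2$ requires a different argument.

## Appendix

For symmetric variables, the following lemma is a consequence of the inequality of Hanner (1956). Cox and Kemperman (1983) give sharp bounds for identically distributed summands. We need the statement without either assumption, so we include a proof.

**Lemma A.1** *Let $q\ge2$, and let $U,V$ be independent real random variables with mean zero, $\mathbb E|U|^q=A^q$ and $\mathbb E|V|^q=B^q$, where $0\le A,B<\infty$. Then*
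$$\mathbb E|U+V|^q\le\tfrac12\big((A+B)^q+|A-B|^q\big).$$

*Proof* The cases $q=2$ and $AB=0$ are immediate. Assume $q>2$, $B>0$ and, by scaling, $A=1$. For $s>0$ put
$$\varphi_\pm(s)=\tfrac12\big((1+s)^q\pm|1-s|^q\big).$$
Choose $k_1,\dots,k_4$ so that the $C^2$ functions
$$F(s)=k_1+k_2s^q-\varphi_+(s),\qquad G(s)=\varphi_-(s)-k_3s-k_4s^{q-1}$$
vanish at $s=B$ together with their first derivatives. We claim that $|G|\le F$ on $(0,\infty)$.

Write $P_\pm=|1\pm s|^{q-2}$. The mean value theorem for $\xi\mapsto\xi^{q/2}$ on $[(1-s)^2,(1+s)^2]$ gives $\varphi_-(s)=qsP$ for some $P\in[P_-,P_+]$. Differentiating, we find
$$\begin{aligned}
F_0(s)&:=s^2F''-(q-1)sF'=\tfrac12q(q-1)s\,(P_+-P_-),\\
G_0(s)&:=s^2G''-(q-1)sG'+(q-1)G=\tfrac12q(q-1)s\,(2P-P_+-P_-).
\end{aligned}$$
Thus $|G_0|\le F_0$. Variation of constants in these two Euler equations gives
$$F(s)=\int_B^s\frac{(s/\xi)^q-1}{q}\,F_0(\xi)\,\frac{d\xi}\xi,\qquad 
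G(s)=\int_B^s\frac{(s/\xi)^{q-1}-s/\xi}{q-2}\,G_0(\xi)\,\frac{d\xi}\xi .$$
With $s/\xi=e^{2\tau}$, the two kernels are
$$2e^{q\tau}\,\frac{\sinh q\tau}{q}\qquad\text{and}\qquad2e^{q\tau}\,\frac{\sinh (q-2)\tau}{q-2}.$$
The first has the sign of $s-B$ and dominates the second in absolute value. This proves the claim.

For nonzero real $u,v$ and $s=|v/u|$, we have $|u+v|^q=|u|^q\big(\varphi_+(s)+\operatorname{sgn}(uv)\varphi_-(s)\big)$. The claim therefore yields
$$|u+v|^q\le k_1|u|^q+k_2|v|^q+uv\big(k_3|u|^{q-2}+k_4|v|^{q-2}\big),$$
and by continuity this holds for all $u,v$. Substitute $U,V$ and take expectations. The mixed terms vanish, since $U$ and $V$ are independent with mean zero. What remains is $k_1+k_2B^q=\varphi_+(B)$. □
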